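\documentclass{amsart}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newcommand{\conf}[2]{%
\begin{tikzpicture}[scale=0.14]
\draw (0,0) -- (10.5,0);
\draw (1.75,0) -- (1.75,3) (5.25,0) -- (5.25,3) (8.75,0) -- (8.75,3);
\draw[fill=gray]  (3.5*#2-3.25,0)   rectangle (3.5*#2-0.25,0.8);
\draw[fill=white] (3.5*#1-2.75,0)   rectangle (3.5*#1-0.75,0.8);
\draw[fill=white] (3.5*#1-2.25,0.8) rectangle (3.5*#1-1.25,1.6);
\end{tikzpicture}}

\title{A short solution of scoring two-player Tower of Hanoi on three pegs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In scoring two-player Tower of Hanoi on three pegs, each pair of pegs carries a real weight, which is paid to whoever moves a disk between them. Chappelon, Larsson and Matsuura proved that, with at least three disks and under each of their five ending conditions, the first player wins unless the weights are equal and non-positive, in which case the game is drawn. We give a simpler proof. The third smallest disk and the pile of the two smallest follow each other around the pegs. The pile can cross each edge in two ways, whose average score is exactly what the third disk costs on that edge. By always taking the better way, the first player gains on every lap, unless the weights are equal.
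\end{abstract}

\maketitle

\section{Introduction/overview}

The Tower of Hanoi, published by Lucas in 1883, is a puzzle for one person; see \cite{HKP} for its history and theory. Chappelon, Larsson and Matsuura \cite{CLM} turned it into a game for two, and we keep their names for the players: Anh, who starts, and Bao.

There are three pegs and $n$ disks $D_1,\dots,D_n$, numbered by increasing size. All $n$ disks on a common peg form the \emph{tower}, which initially stands on Peg~1. A \emph{move} takes the top disk of one peg to another peg, never onto a smaller disk. The players take turns, and no disk may be moved on two consecutive turns. Play stops when the tower is rebuilt on a \emph{final peg}, as specified in Section~\ref{S:end}.

\subsection{Scoring play}
Each \emph{edge} $ij$, that is, each pair of pegs, has a real weight $w_{ij}=w_{ji}$, and a move along this edge earns its player $w_{ij}$ points. The \emph{score} of a sequence of moves is Anh's points minus Bao's. A finished game is won by Anh if its score is positive and by Bao if it is negative. If neither player can force a finished game that he or she wins, the game is a \emph{draw}.

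The main result of \cite{CLM} is that, for $n\ge3$, Anh wins unless $w_{12}=w_{13}=w_{23}\le0$, and that this last case is a draw. We prove it in full as Theorem~\ref{thm:main}, without using any outside result.

\subsection{Background}
The only earlier proof that we know is that of \cite[Theorem~6]{CLM}. There Anh repeats a profitable cycle of sixteen moves, based at a position that depends on which weight is smallest. To get there and back she needs a reachability theorem for arbitrary positions, proved by induction from a table of nine cases, a second version of it for the other parity \cite[Theorem~1 and Corollary~2]{CLM}, and a reversal of paths.

We use a cycle that goes around all three pegs. Whatever the weights, it is available at any moment when $D_3$ is about to move, so Anh has nowhere to travel. Its gain is found by averaging two scores. The same cycle supplies the draw, and it yields a complete game for every ending condition.

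Two ideas are taken directly from \cite{CLM}: Bao's moves are forced, and Anh should repeat a cycle. The pieces of our cycle are also known. The two ways of moving two disks occur, with their scores, in \cite[Theorem~5]{CLM}. They are the two-disk case of the two branches in the recurrence for the weighted one-player puzzle, studied by Mehiri and Belbachir \cite{MB} and by Hinz and Mehiri \cite{HM}. The round trip of a large disk is used to count moves in \cite[Theorem~8]{CLM}. Our contribution is to combine these pieces so that the weights cancel.

\section{Ending conditions}\label{S:end}

The five ending conditions of \cite{CLM} are the following.

\begin{center}
\begin{tabular}{lll}
 & final peg & disk that must have moved\\
\hline
(EC1) & a prescribed peg other than Peg~1 & no requirement\\
(EC2) & Peg~1 & $D_n$\\
(EC3) & Peg~1 & $D_1$\\
(EC4) & any peg & $D_n$\\
(EC5) & any peg & $D_1$
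\end{tabular}
\end{center}

\noindent
A move that would complete the tower without meeting the ending condition is illegal. We shall not have to distinguish the five conditions, because the finished games that we construct move every disk and complete the tower only on their last move.

\section{General play}\label{S:gen}

\begin{lem}\label{lem:forced}
Let $n\ge2$. Until the game ends, Anh always moves $D_1$ and Bao always has exactly one move. Only Anh can end the game.
\end{lem}

\begin{proof}
At the start only $D_1$ can move. Suppose that Anh has moved $D_1$ and the game is not over. The two pegs without $D_1$ are not both empty, so there is exactly one move between them, and Bao must make it. It does not complete the tower. Afterwards the only move between these two pegs uses the same disk again, so Anh must move $D_1$. She can do so, since at most one of her two options completes the tower.
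\end{proof}

Thus Anh can force any sequence of moves in which $D_1$ alternates with other disks, as long as the tower does not appear too early. This suggests a definition. An \emph{$m$-transfer to Peg~$f$} is a sequence of moves such that
\begin{enumerate}[(a)]
\item it moves each of $D_1,\dots,D_m$ and no other disk;
\item its length is odd, and $D_1$ moves at exactly the odd-numbered steps;
\item its last move leaves $D_1,\dots,D_m$ on Peg~$f$, and no earlier move leaves them all on one peg.
\end{enumerate}
Larger disks never obstruct these moves, so we may ignore them.

For $m\ge2$, call $D_1,\dots,D_{m-1}$ the \emph{pile}, and write $(i,j)$ when the pile is on Peg~$i$ and $D_m$ is on Peg~$j$. For $\{i,j,k\}=\{1,2,3\}$, a \emph{lap} is the cycle
\begin{equation}\label{eq:lap}
(i,j)\to(i,k)\Rightarrow(j,k)\to(j,i)\Rightarrow(k,i)\to(k,j)\Rightarrow(i,j),
\end{equation}
where $\to$ is a move of $D_m$ and $\Rightarrow$ is an $(m-1)$-transfer. In words, $D_m$ and the pile take turns in going to the peg that neither occupies; see Figure~\ref{F:lap}. During a lap $D_1$ moves at every second step. Moreover $D_1,\dots,D_m$ are never all on one peg, for whenever the pile is on one peg, $D_m$ is on another.

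\begin{figure}[ht]
\centering
\caption{A lap for $m=3$. The pile (white) crosses each edge once, and so does $D_3$ (gray).}\label{F:lap}
\vspace{2mm}
\conf{1}{2} $\to$ \conf{1}{3} $\Rightarrow$ \conf{2}{3} $\to$ \conf{2}{1} $\Rightarrow$ \conf{3}{1} $\to$ \conf{3}{2} $\Rightarrow$ \conf{1}{2}
\end{figure}

\begin{lem}\label{lem:transfer}
Let $2\le m\le n$. From any configuration of the disks there is an $m$-transfer to any Peg~$f$.
\end{lem}

\begin{proof}
The pile can be transferred to any peg without $D_1$: by a single move if $m=2$, and by induction otherwise. Transfer it to a peg that holds neither $D_1$ nor $D_m$, and follow \eqref{eq:lap}, in which $D_m$ lands on all three pegs in turn. When $D_m$ lands on Peg~$f$, leave the lap and transfer the pile on top of it. Transfers of the pile alternate here with single moves of $D_m$, which gives (a) and (b). Only the last of these transfers ends on the peg of $D_m$, which gives~(c).
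\end{proof}

\section{Scoring play}\label{S:score}

\begin{thm}[Chappelon, Larsson and Matsuura]\label{thm:main}
Consider scoring play on three pegs with $n\ge3$ disks and real weights $w_{12},w_{13},w_{23}$, under any of (EC1)--(EC5). If $w_{12}=w_{13}=w_{23}\le0$, the game is a draw. Otherwise Anh wins.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:transfer} there is an $n$-transfer $s$ to a final peg. It is a complete game, and Anh can force it. Just before $D_3$ first moves in $s$, it is Bao's turn, and $D_1$ and $D_2$ both lie on the peg that this move does not use. At this point Anh can insert any number of laps \eqref{eq:lap} with $m=3$, since no tower appears during a lap.

She has two ways to transfer the pile $D_1,D_2$ from Peg~$a$ to Peg~$b$. Let $c$ be the third peg and put $d_{ab}=2w_{ab}-w_{ac}-w_{bc}$. Naming each move by its edge, they are
\[
\begin{array}{lll}
\text{short:} & ac,\ ab,\ cb, & \text{with score } w_{ac}-w_{ab}+w_{bc}=w_{ab}-d_{ab};\\[2pt]
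\text{long:} & ab,\ ac,\ ba,\ cb,\ ab, & \text{with score } 3w_{ab}-w_{ac}-w_{bc}=w_{ab}+d_{ab}.
\end{array}
\]
Taking the better one, she scores $w_{ab}+|d_{ab}|$. In a lap the pile crosses each edge once, and Bao moves $D_3$ along each edge once. The terms $w_{ab}$ therefore cancel, and the lap has score
\[
g=|d_{12}|+|d_{13}|+|d_{23}|.
\]

If the weights are not all equal, then $d_{ab}>0$ for a heaviest edge $ab$. Hence $g>0$, and Anh wins by inserting enough laps into $s$.

If all weights equal $\alpha$, then every finished game has score $\alpha$, because Anh moves first and last. For $\alpha>0$ she wins with $s$. For $\alpha\le0$ she cannot win, but she prevents Bao from winning by playing laps forever.
\end{proof}

The proof also gives the version for other starting positions \cite[Corollary~7]{CLM}.

\begin{cor}
Theorem~\ref{thm:main} holds from any position in which Anh is to play and the previous move was not a move of $D_1$, with points counted from that position on.
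\end{cor}

\begin{proof}
As in the proof of Lemma~\ref{lem:forced}, Anh must move $D_1$, so that lemma remains true. Lemma~\ref{lem:transfer} applies to every configuration. Nothing else about the start was used.
\end{proof}

\section{The number of moves for winning}\label{S:moves}

Counting the moves in a lap gives a bound on the length of a win.

\begin{cor}\label{cor:moves}
Let $n\ge3$ and let the weights be not all equal. Suppose that some complete game in which $D_3$ moves has $N$ moves and score $p\le0$. Then Anh can win in at most
\[
N+\ell\bigl(\lfloor -p/g\rfloor+1\bigr)
\]
moves, where $\ell=14$ if exactly one of $d_{12},d_{13},d_{23}$ is positive, and $\ell=16$ otherwise.
\end{cor}

\begin{proof}
The three numbers $d_{ab}$ have sum zero and do not all vanish, so one or two of them are positive. Anh uses the long transfer on just those edges. A lap then has $12+2$ or $12+4$ moves, and inserting $\lfloor -p/g\rfloor+1$ laps makes the score positive.
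\end{proof}

For comparison, the cycle in \cite{CLM} gains $2\gamma$ in sixteen moves, where $\gamma=\max(-d_{ab})$, while $g=2\max|d_{ab}|\ge2\gamma$. For (EC1) we may start from the classical solution, with $N=2^n-1$. Our bound is then at most $2^n+15+16\lfloor -p/(2\gamma)\rfloor$. This is the general bound for (EC1) in \cite[Theorem~12]{CLM}, now without the exceptions made there for $n=3$.

For example, take $n=3$, final Peg~3, $w_{13}=-1$ and $w_{12}=w_{23}=-2$. The classical solution has score $-1$, and $g=4$, whereas $2\gamma=2$. With one lap, shown in square brackets, Anh wins by $3$:
\[
(13,12,32),\ \bigl[\,13,\ (23,21,31),\ 32,\ (13,12,31,23,13),\ 21,\ (31,32,12)\,\bigr],\ 13,\ (21,23,13).
\]
Here parentheses enclose the transfers of the pile, and the other moves are those of $D_3$.

\section{Discussion}

The repetition of a cycle, which our proof shares with \cite{CLM}, cannot be avoided. If the weights are $-1,-1,-1+\varepsilon$ with $\varepsilon>0$, then a finished game in which Anh moves $r$ times has score at most $r\varepsilon-1$. For fixed $n$ and small $\varepsilon$, every game that she wins must therefore revisit a position.

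The proof also shows the role of the hypothesis $n\ge3$. With two disks, a transfer of $D_1,D_2$ ends the game, so Anh profits from her choice of transfer only once. A third disk lets her make that choice as often as she likes. We do not claim that Corollary~\ref{cor:moves} gives the least possible number of moves.

\end{document}
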